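# Hiding Few Real Samples among Synthetic Data Provably Limits Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot methods often mix $n$ real samples into $g\gg n$ synthetic ones, and then cluster the mixture or train on it. We ask whether the synthetic samples stop such procedures from overfitting the real ones. For procedures that are not told which samples are real, we determine the worst-case overfitting up to absolute constants, for every pair of atomless distributions and all sample sizes. It follows that local-robustness bounds extend to K-means partitions fitted on the mixture, with synthetic data paying for the dimension. This protection vanishes when real and synthetic samples can be told apart. We show that loss minimization is protected even then, provided the synthetic data are diverse enough. For classifiers of VC dimension $D$, the gap between test error and real training error falls from $\sqrt{D/n}$ to $\sqrt{D/g}+D/n+1/\sqrt n$, up to a logarithm, whatever the synthetic labels are.

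## 1. Introduction

Generated samples are a cheap supplement to a small labeled dataset. Nguyen et al. (2025) bound the test error in this setting using a partition of the data space into $K$ cells. Their uncertainty term, of order $\sqrt{K/n}$, does not depend on the dimension.

Their proof needs the partition to be fixed in advance. Their algorithm instead fits it by K-means on the real and synthetic samples together, with 500 synthetic samples for every 16 real ones. One may hope that so few real samples cannot be overfitted among so many others. This suggests three questions:

*1. How much can a procedure that sees only the mixture overfit its real part?*

*2. When may a partition fitted on the mixture be treated as fixed?*

*3. Does any protection remain when synthetic samples are easy to recognize?*

We measure overfitting by the test loss minus the training loss on the real samples. A poor generator may still produce a poor predictor, but if this gap is small, the real training loss reveals it. Our contributions are as follows:

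- *Theory:* We show that a single quantity, the *exposure* of the real sample, gives the worst-case gap up to constants. It can vanish as $g$ grows even when the two distributions are far apart.
- *Partitions:* We prove a local-robustness bound for partitions fitted on the mixture. For two cells and a perfect generator, fitting is harmless in dimension $d\ll n+g$ and can invalidate the fixed-partition bound when $d\gg n+g$.
- *Training:* We bound the gap of exact loss minimizers using only a comparison of loss variances. We need no density ratio, convexity, added noise or correct synthetic labels. Lower bounds show that the main terms are necessary.

*Organization:* Section 2 reviews earlier work. Section 3 answers the first question and Section 4 the other two. Proofs are in Appendix A.

## 2. Related Works

### 2.1 Generalization with Synthetic Data

Most bounds for mixed training add a distance between the two distributions, which does not shrink with $g$ (Ben-David et al., 2010; Zheng et al., 2023; Shidani et al., 2026; Kua & Song, 2026). Uniform convergence on the real sample avoids that term, but gives $\sqrt{D/n}$ for every $g$. Our bounds avoid the term and improve with $g$.

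Odunlami et al. (2026) transfer excess-risk rates under density-ratio conditions and a shared labeling rule. They also find that generated images are almost perfectly distinguishable from real ones, which motivates our third question.

Three works are closest to ours. Haghtalab et al. (2022) control the generalization of empirical risk minimization on randomly labeled auxiliary samples by a coupling that needs a bounded density ratio. Block et al. (2024) stabilize a minimizer by adding a Gaussian process built from public data. Bu et al. (2022) characterize our gap for Gibbs learners. Their distribution-free bound becomes vacuous for exact minimizers, which they treat separately under uniqueness and Hessian conditions.

### 2.2 Partition-Based Bounds

The bounds of Xu & Mannor (2012), Kawaguchi et al. (2022) and Than et al. (2025) use a fixed partition. Bazinet et al. (2026) point out that fitting K-means on the training set appears to violate the hypotheses of a bound of this kind. The classical remedy (Lugosi & Nobel, 1996) charges the complexity of all possible partitions to the $n$ real samples.

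We instead condition on the mixture. For identically distributed samples, this idea underlies exchangeable priors (Catoni, 2007) and conditional mutual information (Steinke & Zakynthinou, 2020).

## 3. The Theoretical Benefits of Pooling Real and Synthetic Data

### 3.1 Preliminaries

*Notations:* We work with a standard Borel instance space $\mathcal Z$, a class $\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. We write $F(P,h)$ for the expected loss under $P$ and $F(S,h)$ for the average loss on a sample $S$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $D\ge1$ is an integer, $\delta\in(0,1)$, and suprema satisfy the usual measurability conditions.

*Problem setting:* The real sample $S\sim P_0^n$ and the synthetic sample $G\sim P_g^g$ are independent, with $n,g\ge1$. Thus the generator is pretrained, or fine-tuned on separate data. Put $m=n+g$. The *gap* of a predictor is
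$$\Delta(h)=F(P_0,h)-F(S,h).$$

**Definition 3.1 (Blind procedure).** The *pool* $U=(u_1,\dots,u_m)$ lists the samples of $S$ and $G$ in uniformly random order. A procedure is *blind* if its output is a function of $U$ and independent randomness.

K-means on $S\cup G$ is blind, and so is any unweighted training method run on the shuffled data. A blind procedure may know $P_0$ and $P_g$.

**Definition 3.2 (Exposure).** The exposure of the real sample at complexity $D$ is
$$\Psi_D=\sup\Big\{\mathbb E_{P_0}b\ :\ b:\mathcal Z\to[0,1],\ \ n\,\mathbb E_{P_0}b^2+g\,\mathbb E_{P_g}b^2\le D\Big\}.$$

One can read $b$ as a soft detector of real samples. Then $\Psi_D$ is the fraction of real data it can flag while spending a squared budget $D$ on the whole pool.

### 3.2 Main Theorem

**Theorem 3.3.** *Consider $\{0,1\}$-valued losses whose error sets $\{z:\ell(h,z)=1\}$, $h\in\mathcal H$, form a class of VC dimension at most $D$.*

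*(a) Every blind learner $\hat h$ satisfies $\mathbb E\Delta(\hat h)\le C\Psi_D$. With probability at least $1-\delta$,*
$$|\Delta(\hat h)|\le C\Psi_D+C\sqrt{\ln(2/\delta)/n}.$$

*(b) For all atomless $P_0,P_g$ and all $n,g,D$, some such class and blind learner have $\mathbb E\Delta(\hat h)\ge\Psi_D/5$.*

The theorem has the following consequences.

1. *Overlap suffices, and closeness is not needed.* Let $\chi^2=\chi^2(P_0\|P_g)$. By Cauchy–Schwarz, $(\mathbb E_{P_0}b)^2$ is at most both $\mathbb E_{P_0}b^2$ and $(1+\chi^2)\mathbb E_{P_g}b^2$. Hence
$$\Psi_D\le\sqrt{\frac{D}{n+g/(1+\chi^2)}}.\tag{1}$$
A mismatch discounts the synthetic sample size and adds no bias term.

2. *The class may be far too large for the real sample.* If $g\ge(1+\chi^2)Dn$, the real training error estimates the test error to within $O(1/\sqrt n)$, even when $D\gg n$.

3. *Recognizable synthetic samples give no general protection.* If $P_0$ and $P_g$ are mutually singular, then $\Psi_D=\min\{1,\sqrt{D/n}\}$ for every $g$.

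**Remark 3.1 (Tightness).** Part (b) holds for each pair $(P_0,P_g)$ separately. So no other measure of generator quality can improve the bound on $\mathbb E\Delta(\hat h)$ by more than a constant, unless it uses more about the class or the learner.

### 3.3 Asymptotic Case

With unlimited synthetic data, only the real mass that the generator misses entirely remains exposed.

**Corollary 3.4.** *Let $\alpha$ be the mass of the part of $P_0$ that is singular with respect to the synthetic distribution. With both distributions fixed, $\Psi_D\to\min\{\alpha,\sqrt{\alpha D/n}\}$ as $g\to\infty$.*

## 4. Algorithmic Design

We now examine the two phases of the method of Nguyen et al. (2025).

### 4.1 Partition Optimization

For a partition $\mathcal Z_1,\dots,\mathcal Z_K$, let $S_i=S\cap\mathcal Z_i$ and $n_i=|S_i|$. Their local robustness is
$$\mathcal R_h(S_i,\mathcal Z_i\mid P_0)=\frac1{n_i}\sum_{s\in S_i}\mathbb E_{z\sim P_0}\big[\|h(z)-h(s)\|\ \big|\ z\in\mathcal Z_i\big].$$
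We set it to zero if $n_i=0$ or $P_0(\mathcal Z_i)=0$.

**Theorem 4.1.** *Suppose a blind procedure outputs a partition into $K\ge2$ cells, and every union of cells lies in a fixed class of VC dimension at most $D$. With probability at least $1-\delta$,*
$$\sum_{i}\Big|P_0(\mathcal Z_i)-\frac{n_i}n\Big|\le\varepsilon:=\sqrt{\frac{2K\ln2}{n}}+C\Psi_D+C\sqrt{\frac{\ln(2/\delta)}n}.$$
*On the same event, every predictor with $|\ell(h,z)-\ell(h,z')|\le L_h\|h(z)-h(z')\|$ for all $z,z'$ satisfies*
$$F(P_0,h)\le F(S,h)+L_h\sum_i\frac{n_i}n\mathcal R_h(S_i,\mathcal Z_i\mid P_0)+\frac\varepsilon2.\tag{2}$$
*For nearest-center partitions of $\mathbb R^d$, one can take $D\le CKd\ln K$.*

Inequality (2) extends Theorem A.1 of Nguyen et al., on which their bounds rest, to fitted partitions. Only the partition must be blind, and the predictor may be trained in any way. By (1), the uncertainty for K-means is at most of order
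$$\sqrt{\frac Kn}+\sqrt{\frac{Kd\ln K}{n+g/(1+\chi^2)}},$$
whereas uniform convergence gives $\sqrt{Kd\ln K/n}$. The second term cannot be dropped, even for exact K-means and a perfect generator.

**Proposition 4.2.** *If $d\ge C(n+g)$, there is a distribution $P_0=P_g$ on $\mathbb R^{d+1}$ with the following property. With probability at least $1-Ce^{-cn}$, every optimal 2-means partition of the pool has a cell with $n_2/n\ge0.22$ and $P_0(\mathcal Z_2)\le0.01$.*

The predictor $h=\mathbf 1_{\mathcal Z_1}$, with loss $\ell(h,z)=h(z)$, then has zero robustness terms and gap at least $0.21$. So no ratio $g/n$ by itself justifies treating the partition as fixed.

### 4.2 Model Optimization

When synthetic samples are recognizable, a blind learner can discard them. A loss minimizer cannot, because their sampling noise stays in its objective. Consider
$$\mathcal L(h)=\lambda F(S,h)+F(G,h)+\Omega(h).$$
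Here $\Omega$ is any penalty independent of $(S,G)$, such as a robustness penalty computed entirely from a separate synthetic batch. One real sample weighs as much as $a=\lambda g/n$ synthetic ones. Define
$$\mathcal E_g=\mathbb E\max_h\big[F(P_g,h)-F(G,h)\big].$$
This depends only on the generator and the class. For finite $\mathcal H$ it is at most $\sqrt{\ln|\mathcal H|/(2g)}$.

**Definition 4.3 (Model-based diversity).** Let $V_0(h,h')$ and $V_g(h,h')$ be the variances of $\ell(h,z)-\ell(h',z)$ under $P_0$ and $P_g$. For $M,\eta\ge0$, the generator is *$(M,\eta)$-diverse* if $V_0(h,h')\le MV_g(h,h')+\eta$ for all $h,h'\in\mathcal H$.

The condition does not compare expected losses. The two distributions may disagree completely about which predictor is best.

**Theorem 4.4.** *Let $\mathcal H$ be finite, let $a\ge1$, and let the generator be $(M,\eta)$-diverse. Put*
$$B=12\,aM\mathcal E_g+3\sqrt{\frac{\eta\ln|\mathcal H|}n}+\frac{2\ln|\mathcal H|}n.$$
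*Let $h_0$ minimize $\lambda F(P_0,h)+F(G,h)+\Omega(h)$, with ties broken independently of $S$. Then*
$$\mathbb E\max_{h\in\mathcal H}\Big\{|\Delta(h)-\Delta(h_0)|-\frac{\mathcal L(h)-\min\mathcal L}{\lambda}\Big\}\le B.\tag{3}$$
*In particular, every minimizer $\hat h$ of $\mathcal L$ satisfies $\mathbb E\Delta(\hat h)\le B$ and $\mathbb E|\Delta(\hat h)|\le B+1/(2\sqrt n)$.*

Every generator is $(0,1)$-diverse, which recovers the classical rate. In general, that rate applies only to the variance $\eta$ that the generator fails to cover.

For classification, a condition on the inputs alone suffices. It is the marginal transfer condition of Hanneke & Kpotufe (2019) with exponent one.

**Corollary 4.5.** *Let $\mathcal H$ be a class of binary classifiers of VC dimension $D$, with the 0–1 loss. Suppose $M\ge1$ and $P_0(h\ne h')\le MP_g(h\ne h')$ for all $h,h'\in\mathcal H$. Every $\hat h$ minimizing the number of mistakes on $S\cup G$ satisfies*
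$$\mathbb E|\Delta(\hat h)|\le C\Big(M\sqrt{\frac Dg}+\frac{D\ln(2Mn)}n+\frac1{\sqrt n}\Big).$$

For example, take homogeneous halfspaces, with real and synthetic inputs uniform on two different spheres centered at the origin. The supports are disjoint and the labels are arbitrary, yet $M=1$.

**Proposition 4.6 (Tightness).**

*(a) For all $D\le n$ and all $g,a,M\ge1$, there is an $(M,0)$-diverse problem with $|\mathcal H|=2^D$, $\Omega=0$ and $aM\mathcal E_g\le a\sqrt{MD/g}$, in which*
$$\mathbb E\Delta(\hat h)\ge c\min\big\{a\sqrt{MD/g},\ \sqrt{D/n}\big\}.$$

*(b) Under the assumptions of Corollary 4.5 with $M=1$, the gap can equal $\min\{1,D/n\}$ for every $g$.*

These results bear on the choice of $\lambda$ in two ways.

1. *The weight of a real sample should stay below $\sqrt{g/n}$.* For $M=1$, $\eta=0$ and $\ln|\mathcal H|\ll n$, the worst-case expected gap beats the classical rate exactly when $a\ll\sqrt{g/n}$. The main setting of Nguyen et al. has $a=125$ and $\sqrt{g/n}\approx5.6$, so it lies outside this range.

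2. *The real samples still guide the predictor.* Let $\Omega=0$ and let $h$ minimize $F(P_g,\cdot)$. Taking expectations in $\mathcal L(\hat h)\le\mathcal L(h)$ gives $\mathbb EF(S,\hat h)\le F(P_0,h)+\mathcal E_g/\lambda$. So $\hat h$ competes on real data with every predictor that is optimal for the generator.

## 5. Conclusion

Synthetic data limit overfitting to a few real samples in two ways. Overlap with the real distribution protects every blind procedure, by an amount that the exposure determines. Diversity protects loss minimizers even without overlap.

The results do not cover generators fine-tuned on $S$ itself. Theorem 4.4 holds in expectation and excludes penalties computed from $S$ or $G$. The best dependence on $M$ in Corollary 4.5, and the need for its logarithm, remain open.

## Impact Statement

This work is theoretical and reports no experiments. Its bounds concern generalization and should not be read as privacy guarantees for the real samples.

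## References

- Anari, Jain, Koehler, Pham, Vuong (2022). Entropic independence: optimal mixing of down-up random walks. *STOC*.
- Bazinet, Zantedeschi, Germain (2026). Bound to disagree. arXiv:2602.23128.
- Ben-David et al. (2010). A theory of learning from different domains. *Machine Learning*.
- Block, Bun, Desai, Shetty, Wu (2024). Oracle-efficient differentially private learning with public data. arXiv:2402.09483.
- Bu, Aminian, Toni, Rodrigues, Wornell (2022). Characterizing and understanding the generalization error of transfer learning with Gibbs algorithm. arXiv:2111.01635.
- Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Chatterjee (2005). An error bound in the Sudakov–Fernique inequality. arXiv preprint.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Haghtalab, Han, Shetty, Yang (2022). Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549.
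- Hájek (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.*
- Hall, Marron, Neeman (2005). Geometric representation of high dimension, low sample size data. *JRSS B*.
- Hanneke, Kpotufe (2019). On the value of target data in transfer learning. *NeurIPS*.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*.
- Kawaguchi, Deng, Luh, Huang (2022). Robustness implies generalization via data-dependent generalization bounds. *ICML*.
- Kua, Song (2026). Generative data augmentation without external data. arXiv:2611.21467.
- Lugosi, Nobel (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.*
- Marcus, Lopes (1957). Inequalities for symmetric functions and Hermitian matrices. *Canad. J. Math.*
- Massart (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*
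- Montgomery-Smith (1990). The distribution of Rademacher sums. *Proc. AMS*.
- Nguyen et al. (2025). Provably improving generalization of few-shot models with synthetic data. *ICML*.
- Odunlami, Riedlinger, Gottschalk (2026). When does training on synthetic data provably work? arXiv:2610.28036.
- Shidani, Farghly, Sun, Ganjgahi, Deligiannidis (2026). Beyond real data. *AISTATS*; arXiv:2510.08095.
- Steinke, Zakynthinou (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Than, Phan, Vu (2025). Gentle local robustness implies generalization. arXiv:2412.06381.
- Veach, Guibas (1995). Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.
- Watanabe (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *JMLR*.
- Xu, Mannor (2012). Robustness and generalization. *Machine Learning*.
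- Zheng, Wu, Li (2023). Toward understanding generative data augmentation. *NeurIPS*.

## A. Proofs

Let $\mu=nP_0+gP_g$, so that $\mathbb E\sum_kf(u_k)=\int f\,d\mu$. Call $b:\mathcal Z\to[0,1]$ *admissible* if $\int b^2d\mu\le D$. Let $I\subset[m]$ be the set of positions of the real samples in the pool, and put
$$\pi_k=\Pr(k\in I\mid U),\qquad\bar P=\frac1n\sum_k\pi_k\delta_{u_k},\qquad P_S=\frac1n\sum_{k\in I}\delta_{u_k}.$$
The facts (F1)–(F4) and Lemmas A.1–A.3 are in Section A.7.

### A.1 Proof of Theorem 3.3 and Corollary 3.4

*Part (a).* Condition on $U$ and the learner's randomness. This fixes the error set $A$ of $\hat h$, and
$$\Delta(\hat h)=[P_0(A)-\bar P(A)]+[\bar P(A)-P_S(A)].$$
The second bracket has conditional mean zero and obeys Lemma A.2(a). Lemma A.2(b) bounds the first bracket, both in expectation and with high probability.

*Part (b).* Fix an admissible $b$ and $\epsilon>0$. Since the distributions are atomless, we can split $\mathcal Z$ into finitely many small pieces. We make them so small that, with probability at least $1-\epsilon$, the pool and a test point $z\sim P_0$ occupy $m+1$ distinct pieces.

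Give each piece an independent uniform tag $(j,\sigma)\in[D]\times\{\pm1\}$, and write $(j_k,\sigma_k)$ for the tag of $u_k$. For $h\in\{\pm1\}^D$ define
$$\ell(h,z)=\frac{1-\sigma(z)h_{j(z)}}2,\qquad\hat h_j=\operatorname{sign}\sum_{k:j_k=j}\pi_k\sigma_k,$$
with $\operatorname{sign}0=1$. For fixed tags, the learner is blind. The class has at most $2^D$ error sets, so its VC dimension is at most $D$.

We average $\ell(\hat h,z)-F(S,\hat h)$ over the data and the tags. Giving each of the $m+1$ points its own independent tag changes this average by at most $2\epsilon$. After that change, the test loss has mean $1/2$ and the tags are independent of $(U,I)$.

Put $W_j=\sum_{k:j_k=j}b(u_k)^2$, and let $0/0=0$. By Khintchine's inequality, with its sharp constant $1/\sqrt2$, and then Cauchy–Schwarz, the new average is
$$\frac1{2n}\mathbb E\sum_j\Big|\sum_{k:j_k=j}\pi_k\sigma_k\Big|\ge\frac1{2\sqrt2\,n}\mathbb E\sum_j\Big(\sum_{k:j_k=j}\pi_k^2\Big)^{1/2}\ge\frac1{2\sqrt2\,n}\mathbb E\sum_k\frac{\pi_k\,b(u_k)}{\sqrt{W_{j_k}}}.$$
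By the definition of $\pi_k$, the right side equals $\frac1{2\sqrt2}\mathbb E\big[b(s)/\sqrt{W_{j(s)}}\big]$, where $s$ is the first real sample. Given $s$, the mean of $W_{j(s)}$ is at most $1+\frac1D\int b^2d\mu\le2$. Jensen's inequality therefore bounds the average below by $\frac14\mathbb E_{P_0}b$.

So some fixed choice of tags has $\mathbb E\Delta(\hat h)\ge\frac14\mathbb E_{P_0}b-2\epsilon$. Since $\Psi_D>0$, suitable $b$ and $\epsilon$ make this at least $\Psi_D/5$. ∎

*Corollary 3.4.* Let $r$ be the density of the absolutely continuous part of $P_0$ with respect to $P_g$. For admissible $b$ and any $R>0$,
$$\mathbb E_{P_g}[rb]\le R\sqrt{D/g}+\mathbb E_{P_g}[r\mathbf 1_{r>R}].$$
This part of $\mathbb E_{P_0}b$ therefore vanishes uniformly in $b$ as $g\to\infty$. By Cauchy–Schwarz, the singular part contributes at most $\min\{\alpha,\sqrt{\alpha D/n}\}$. That value is attained by a multiple of the indicator of a $P_g$-null set carrying the singular part. ∎

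### A.2 Proof of Theorem 4.1

The sum equals $2\max_A[P_0(A)-P_S(A)]$, where $A$ ranges over the $2^K$ unions of cells. These sets are fixed given $U$ and the procedure's randomness. By Lemma A.2(a) and a union bound, with probability at least $1-\delta/2$,
$$2\max_A[\bar P(A)-P_S(A)]\le\sqrt{\frac{2K\ln2+2\ln(2/\delta)}n}.$$
Combining this with Lemma A.2(b) proves the first claim.

Let $F_i\in[0,1]$ be the conditional mean of $\ell(h,\cdot)$ on $\mathcal Z_i$ under $P_0$. If $P_0(\mathcal Z_i)=0$, take $F_i=F(S_i,h)$, or $F_i=0$ when $S_i$ is empty. Then
$$F(P_0,h)=\sum_iP_0(\mathcal Z_i)F_i\le\sum_i\frac{n_i}nF_i+\frac\varepsilon2.$$
For $n_i>0$, the Lipschitz condition gives $F_i\le F(S_i,h)+L_h\mathcal R_h(S_i,\mathcal Z_i\mid P_0)$. This proves (2).

Finally, consider centers $c_1,\dots,c_K$, with ties broken by index. The cell of a point is determined by the signs of fewer than $K^2$ linear forms in the $p=K(d+1)$ numbers $(c_i,\|c_i\|^2)$. The usual count for hyperplane arrangements gives at most $(CrK^2/p)^p$ sign patterns on $r\ge p$ points. Shattering them by unions of cells requires $2^r\le2^K(CrK^2/p)^p$, so $r\le Cp\ln K$. ∎

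### A.3 Proof of Proposition 4.2

The construction uses the high-dimensional bias of distance-based rules toward larger groups (see Hall et al., 2005). Let $z=(\zeta,y/\sqrt m)$, where $\zeta\sim N(0,I_d/d)$ and $y\sim\mathrm{Bernoulli}(1/4)$ are independent.

Let $W$ be the Gram matrix of the pooled $\zeta$'s, let $\mathbf y$ be the vector of pooled $y$'s, and put $\epsilon=1/400$. By (F4) and Hoeffding's inequality, with probability at least $1-Ce^{-cm}$ we have $\|W-I_m\|\le\epsilon$ and the mean of $\mathbf y$ lies in $[0.24,0.26]$. Assume this event.

A split of the pool into two groups corresponds to a unit vector $v\perp\mathbf 1$ that is constant on each group. An optimal split maximizes the between-group sum of squares $v^\top Wv+(v^\top\mathbf y)^2/m$. Let the groups have sizes $m_i$ and $y$-means $\bar y_i$. Then $(v^\top\mathbf y)^2$ equals a constant minus $\sum_im_i\bar y_i(1-\bar y_i)$. Comparing an optimal split with the split by $y$ gives
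$$\sum_im_i\min\{\bar y_i,1-\bar y_i\}\le2\sum_im_i\bar y_i(1-\bar y_i)\le4\epsilon m=0.01m.$$
So the two groups have different majority values of $y$, and the smaller has size $m_2\in[0.23m,0.27m]$.

The centers are $c_i=(\bar\zeta_i,\bar y_i/\sqrt m)$. The bound on $W$ gives $m_i\|\bar\zeta_i\|^2\in[1-\epsilon,1+\epsilon]$ and $\|\bar\zeta_2-\bar\zeta_1\|^2\le6/m$. For a fresh point $z$,
$$\|z-c_2\|^2-\|z-c_1\|^2\ge\frac1m\Big(\frac{1-\epsilon}{0.27}-\frac{1+\epsilon}{0.73}-1\Big)-2\langle\zeta,\bar\zeta_2-\bar\zeta_1\rangle.$$
The first term exceeds $1/m$. The second has mean zero and variance at most $24/(md)$. Chebyshev's inequality gives $P_0(\mathcal Z_2)\le24m/d\le0.01$.

Since $P_0=P_g$, the measure $\bar P$ is uniform on the pool, so $\bar P(\mathcal Z_2)\ge0.23$. Lemma A.2(a) gives $n_2/n\ge0.22$ except with probability $e^{-cn}$. ∎

### A.4 Proof of Theorem 4.4

Condition on $\Omega$, and write $S=(s_1,\dots,s_n)$. Put
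$$X_k(h)=F(P_0,h)-\ell(h,s_k),\qquad\xi=\sum_kX_k=n\Delta,\qquad\Phi=-g\big[\lambda F(P_0,\cdot)+F(G,\cdot)+\Omega\big].$$
Then $h_0$ maximizes $\Phi$, and $-g\mathcal L=\Phi+a\xi$.

*Step 1: doubling the real noise.* Let
$$T=\max_h(\Phi+2a\xi)(h)-(\Phi+2a\xi)(h_0)\ge0.$$
Fix $h$. Set $x=\Phi(h_0)-\Phi(h)\ge0$, $y=a(\xi(h)-\xi(h_0))$ and $q=g(\mathcal L(h)-\min\mathcal L)$. Then $x-y\le q$ and $2y-x\le T$, so $|y|\le T+q$.

Dividing by $an=\lambda g$ shows that the maximum in (3) is at most $T/(an)$. Since $h_0$ is independent of $S$, we have $\mathbb E\xi(h_0)=0$, and hence
$$\mathbb ET=\mathbb E\max(\Phi+2a\xi)-\mathbb E\max\Phi.$$

*Step 2: adding real samples one at a time.* We smooth the maximum, as in the proof of the Sudakov–Fernique inequality by Chatterjee (2005). Fix $\tau\in(0,1]$ and let $\beta=\tau/(2a)\le1/2$. Let
$$N_k=\sum_h\exp\Big(\beta\Phi(h)+\tau\sum_{i\le k}X_i(h)\Big),$$
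and let $\rho_k$ be the distribution on $\mathcal H$ proportional to the summands. We have $\beta\max(\Phi+2a\xi)\le\ln N_n$ and $\ln N_0\le\beta\max\Phi+\ln|\mathcal H|$. Telescoping gives
$$\beta\,\mathbb ET\le\ln|\mathcal H|+\sum_{k=1}^n\mathbb E\ln\mathbb E_{\rho_{k-1}}e^{\tau X_k}.$$

The sample $s_k$ is independent of $\rho_{k-1}$, so $\bar X_k=\mathbb E_{\rho_{k-1}}X_k$ has mean zero. Also $\tau(X_k-\bar X_k)\le2$, and $e^t\le1+t+1.1t^2$ for $t\le2$. Hence the $k$th term is at most
$$1.1\,\tau^2\,\mathbb E\operatorname{Var}_{\rho_{k-1}}(X_k)=0.55\,\tau^2\,\mathbb E\,\mathbb E_{h,h'\sim\rho_{k-1}}V_0(h,h'),$$
where $h,h'$ are drawn independently.

*Step 3: using the synthetic noise.* We can write $\rho_{k-1}(h)\propto\nu(h)e^{-\beta gF(G,h)}$ with $\nu$ independent of $G$. Diversity and Lemma A.3 give
$$\mathbb E\,\mathbb E_{h,h'\sim\rho_{k-1}}V_0(h,h')\le2eM\mathcal E_g/\beta+\eta.$$
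Since $\beta a=\tau/2$, we obtain
$$\frac{\mathbb ET}{an}\le4.4e\,aM\mathcal E_g+1.1\,\tau\eta+\frac{2\ln|\mathcal H|}{\tau n}.$$

The case $|\mathcal H|=1$ is trivial. Otherwise take $\tau=\min\{1,\sqrt{2\ln|\mathcal H|/(1.1\eta n)}\}$, which gives (3) because $4.4e<12$ and $2\sqrt{2.2}<3$. The last two claims follow from $\mathbb E\Delta(h_0)=0$ and $\mathbb E\Delta(h_0)^2\le1/(4n)$. ∎

### A.5 Proof of Corollary 4.5

Let $G'$ consist of the first $g'=\min\{g,\lceil M^2n^2\rceil\}$ synthetic samples. Condition on the others, and let $\omega(h)$ count the mistakes on them. Put $m'=n+g'$ and $\mu'=nP_0+g'P_g$.

*Reduction to a finite class.* By (F1), we can split $\mathcal H$ into at most $(Cm')^D$ groups with $\mu'(h\ne h')\le1$ inside each group. In each group choose a representative minimizing $\omega$, and write $h^\circ$ for the representative of $h$.

Let $J$ be the maximum over $h$ of the number of points of $S\cup G'$ at which $h\ne h^\circ$. By Sauer's lemma, these disagreement sets have at most $(m'+1)^{2D}$ patterns on the sample. Symmetrization and the maximal inequality for finitely many Rademacher sums give
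$$\mathbb EJ\le1+4\sqrt{D\ln(m'+1)\,\mathbb EJ}.$$
Hence $\mathbb EJ\le CD\ln m'$. The classifier $\hat h^\circ$ makes at most $J$ more mistakes on $S\cup G$ than $\hat h$, and $|\Delta(\hat h)-\Delta(\hat h^\circ)|\le(J+1)/n$.

*Diversity.* Split the representatives into two subclasses according to whether $F(P_g,h)\le1/2$. Take $h,h'$ in the same subclass and put $q=P_g(h\ne h')$. Under $P_g$, their loss difference has second moment $q$ and mean at most $\min\{q,1/2\}$ in absolute value. Thus $V_g\ge q/2$, while $V_0\le Mq$. So the generator is $(2M,0)$-diverse on each subclass.

*Conclusion.* Apply (3) to each nonempty subclass with sample $G'$, $\lambda=n/g'$ and $\Omega=\omega/g'$. Then $a=1$, and $g'\mathcal L$ counts the mistakes on $S\cup G$. By (F1), $\mathcal E_{g'}\le C\sqrt{D/g'}$.

The maxima in (3) are nonnegative, so we may add the two bounds. In its own subclass, $\hat h^\circ$ satisfies $(\mathcal L(\hat h^\circ)-\min\mathcal L)/\lambda\le J/n$. Therefore
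$$\mathbb E|\Delta(\hat h)|\le CM\sqrt{D/g'}+\frac{CD\ln m'}n+\frac1{\sqrt n}.$$
Finally, $M\sqrt{D/g'}\le M\sqrt{D/g}+\sqrt D/n$ and $\ln m'\le C\ln(2Mn)$. ∎

### A.6 Proof of Proposition 4.6

*Part (a).* Let $z=(j,y)$, $h\in\{\pm1\}^D$ and $\ell(h,z)=(1-yh_j)/2$. The index $j$ is uniform on $[D]$. Independently, $y$ is uniform on $[-1,1]$ under $P_0$ and on $[-M^{-1/2},M^{-1/2}]$ under $P_g$. Then $V_0=MV_g$.

Let $X_j$ and $Y_j$ be the sums of $y$ over the real and the synthetic samples with index $j$. Their variances are $\sigma_X^2=n/(3D)$ and $\sigma_Y^2=g/(3MD)$. Thus $\mathcal E_g=\frac1{2g}\sum_j\mathbb E|Y_j|\le\sqrt{D/(Mg)}$.

Whenever $X_j\ne0$, a minimizer almost surely has $\hat h_j=\operatorname{sign}(aX_j+Y_j)$. By the symmetry of $Y_j$,
$$\mathbb E\Delta(\hat h)=\frac D{2n}\mathbb E\Big[|X_1|\Pr\big(|Y_1|\le a|X_1|\ \big|\ X_1\big)\Big].$$
The law of $Y_1$ is a mixture of symmetric unimodal laws, so $t\mapsto\Pr(|Y_1|\le t)$ is concave on $[0,\infty)$. With Chebyshev's inequality, this gives $\Pr(|Y_1|\le t)\ge\frac34\min\{1,t/(2\sigma_Y)\}$.

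Since $D\le n$, we have $\mathbb EX_1^4\le5\sigma_X^4$. The Paley–Zygmund inequality gives $\Pr(|X_1|\ge\sigma_X/2)\ge1/10$. Hence $\mathbb E\Delta(\hat h)\ge c\frac Dn\sigma_X\min\{1,a\sigma_X/\sigma_Y\}$, which is the claim.

*Part (b).* Let $\mathcal H$ consist of the indicators of subsets of $[0,1]$ with at most $D$ points. All inputs are uniform, real labels are $1$, and synthetic labels are $0$. All disagreement probabilities vanish, so $M=1$ is valid. Almost surely, every minimizer fits exactly $\min\{D,n\}$ real samples, and its test error is $1$. ∎

### A.7 Some necessary bounds

We use the following published results. Here $e_n$ is the elementary symmetric polynomial of degree $n$, with $e_0=1$ and $e_{-1}=0$.

- **(F1)** Let $\mathcal A$ be a class of sets of VC dimension $D$. Under any probability measure, a subfamily whose pairwise symmetric differences have mass at least $\epsilon\in(0,1]$ has at most $e(D+1)(2e/\epsilon)^D$ members (Haussler, 1995). With Dudley's entropy bound, this gives $\mathbb E\sup_{A\in\mathcal A}|\sum_k\sigma_kc_k\mathbf 1_A(u_k)|\le C\sqrt{D\sum_kc_k^2}$ for fixed $u_k,c_k$ and independent uniform signs $\sigma_k$.
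- **(F2)** Let $T$ be the supremum of the absolute values of a family of sums over independent samples. Suppose the terms are centered and bounded by $L$ in absolute value, and each sum has variance at most $v$. Then $T\le2\mathbb ET+C(\sqrt{vx}+Lx)$ with probability at least $1-e^{-x}$ (Talagrand's inequality; Massart, 2000).
- **(F3)** On the positive orthant, $e_n^{1/n}$ is concave (Marcus & Lopes, 1957), and $e_{n-1}^2\ge e_{n-2}e_n$ (Newton).
- **(F4)** For $d\ge m$, the singular values of a $d\times m$ matrix of independent $N(0,1/d)$ entries lie within $2\sqrt{m/d}$ of $1$ with probability at least $1-2e^{-m/2}$ (Davidson & Szarek, 2001).

The first lemma concerns the rejective sampling of Hájek (1964). Part (a) is an instance of entropic independence (Anari et al., 2022). Part (b) is a non-asymptotic counterpart of Hájek's approximation of inclusion probabilities.

**Lemma A.1.** *Let $1\le n<m$. Include each $k\in[m]$ in a set $I$ independently with probability $\theta_k$, and condition on the event $|I|=n$, assumed to have positive probability. Let $\pi_k$ be the resulting inclusion probabilities. Then:*

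*(a) $\mathbb E\prod_{k\in I}y_k\le\big(\frac1n\sum_k\pi_ky_k\big)^n$ for all positive $y_1,\dots,y_m$;*

*(b) $\sum_k|\pi_k-\theta_k|\le|n-\sum_k\theta_k|+2\max_k\theta_k$.*

*Proof.* By continuity, assume $0<\theta_k<1$. Put $r_k=\theta_k/(1-\theta_k)$.

(a) The left side is $f(y)^n$, where $f(y)=\big(e_n(r_1y_1,\dots,r_my_m)/e_n(r)\big)^{1/n}$. By (F3), $f$ lies below its tangent plane at $(1,\dots,1)$. That plane is $\frac1n\sum_k\pi_ky_k$.

(b) Let $\pi'_k$ be the inclusion probabilities given $|I|=n-1$, and let $r^{-k}$ omit coordinate $k$. The odds of $\pi_k$ and $\pi'_k$ are
$$\frac{r_ke_{n-1}(r^{-k})}{e_n(r^{-k})}\qquad\text{and}\qquad\frac{r_ke_{n-2}(r^{-k})}{e_{n-1}(r^{-k})}.$$
By (F3), $\gamma_k:=\pi_k-\pi'_k\ge0$. Also $\sum_k\gamma_k=1$.

Put $\kappa=e_{n-1}(r)/e_n(r)$. Then $\pi_k=r_ke_{n-1}(r^{-k})/e_n(r)=\kappa r_k(1-\pi'_k)$, which rearranges to
$$\pi_k=\frac{\kappa r_k}{1+\kappa r_k}(1+\gamma_k).$$
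If $\kappa\ge1$, then $\pi_k\ge\theta_k$ for all $k$, and the sum in (b) equals $n-\sum_k\theta_k$. If $\kappa<1$, then $(\pi_k-\theta_k)_+\le\theta_k\gamma_k$, so these positive parts sum to at most $\max_k\theta_k$. The identity $|x|=2x_+-x$ finishes the proof. ∎

The next proof uses the balance weights of Veach & Guibas (1995) and an $L_1$–$L_2$ splitting in the manner of Montgomery-Smith (1990).

**Lemma A.2.** *(a) Given $U$, for any set $A$ and $x>0$, each of the two events $\pm(\bar P(A)-P_S(A))\ge x$ has probability at most $e^{-2nx^2}$.*

*(b) Let $\mathcal A$ be a fixed class of VC dimension at most $D$, and put $T^*=\sup_{A\in\mathcal A}|P_0(A)-\bar P(A)|$. Then $\mathbb ET^*\le C\Psi_D$. With probability at least $1-\delta/2$, we have $T^*\le C\Psi_D+C\sqrt{\ln(2/\delta)/n}$.*

*Proof.* Let $w=dP_0/d\mu\in[0,1/n]$ and $\theta_k=nw(u_k)$. Since $dP_g/d\mu=(1-nw)/g$, the joint density of $(U,I)$ is proportional to $\prod_{k\in I}\theta_k\prod_{k\notin I}(1-\theta_k)$ on sets $I$ of size $n$. So given $U$, the set $I$ has the law in Lemma A.1.

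(a) Lemma A.1(a) with $y_k=e^{s\mathbf 1_A(u_k)}$, $s\in\mathbb R$, bounds the moment generating function of $nP_S(A)$ by that of $\mathrm{Binomial}(n,\bar P(A))$. Hoeffding's bound follows.

(b) Let
$$T=\sup_{A\in\mathcal A\cup\{\mathcal Z\}}\Big|\sum_kw(u_k)\mathbf 1_A(u_k)-P_0(A)\Big|.$$
Each expression inside the absolute value has mean zero. Lemma A.1(b) gives
$$T^*\le T+\frac1n\sum_k|\pi_k-\theta_k|\le2T+2\max_kw(u_k).\tag{4}$$

If $\mu(w>0)\le D$, then $\mathbf 1_{w>0}$ is admissible, so $\Psi_D=1$ and both claims are trivial. Otherwise, by continuity, there is $t>0$ such that $b=\min\{1,w/t\}$ has $\int b^2d\mu=D$. Write $w=tb+v$ with $v=(w-t)_+$. Since $b=1$ wherever $v>0$,
$$tD+\int v\,d\mu=\int wb\,d\mu=\mathbb E_{P_0}b\le\Psi_D.$$
It follows that $\mathbb E\max_kw(u_k)\le t+\int v\,d\mu\le\Psi_D$.

The variable $T$ does not depend on the order of the pool, so it is a supremum of sums of independent terms. Apply symmetrization and (F1) to the part $tb$, and the triangle inequality to the part $v$. This gives
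$$\mathbb ET\le Ct\sqrt D\;\mathbb E\Big(\sum_kb(u_k)^2\Big)^{1/2}+2\int v\,d\mu\le CtD+2\int v\,d\mu\le C\Psi_D.$$
With (4), this proves the bound on $\mathbb ET^*$.

The terms of each sum are bounded by $1/n$, and their total variance is at most $\int w^2d\mu\le1/n$. Put $x=\ln(2/\delta)$. If $x\le n$, the last claim follows from (F2), (4) and $w\le1/n$. If $x>n$, it follows from $T^*\le1$. ∎

The last lemma is a finite-sample form of the relation between the generalization gap and posterior variance found by Watanabe (2010).

**Lemma A.3.** *Let $\nu$ be a distribution on a finite class $\mathcal H$, independent of $G$. Let $\beta>0$ and $\rho(h)\propto\nu(h)e^{-\beta gF(G,h)}$. Then*
$$\mathbb E\,\mathbb E_{h,h'\sim\rho}V_g(h,h')\le2e^{2\beta}\mathcal E_g/\beta.$$

*Proof.* For a distribution $q$ on $\mathcal H$, let $\mathcal V(q)=\mathbb E_{h,h'\sim q}V_g(h,h')$. Expanding both variances with independent copies gives
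$$\mathcal V(q)=\mathbb E_{u,u'\sim P_g}\operatorname{Var}_{h\sim q}\big(\ell(h,u')-\ell(h,u)\big).\tag{5}$$
If $q\ge e^{-\beta}q'$ pointwise, then $\operatorname{Var}_q\ge e^{-\beta}\operatorname{Var}_{q'}$, because $\operatorname{Var}X=\min_t\mathbb E(X-t)^2$. By (5), also $\mathcal V(q)\ge e^{-\beta}\mathcal V(q')$.

Let $u$ be the first synthetic sample and $u'$ an independent copy. Let $\rho^-$ be $\rho$ with the factor $e^{-\beta\ell(h,u)}$ removed, renormalized. For $t\in[0,1]$ put
$$X(h)=\ell(h,u')-\ell(h,u),\qquad\rho^t(h)\propto\rho^-(h)\,e^{-\beta[t\ell(h,u)+(1-t)\ell(h,u')]}.$$
Then $\rho^1=\rho$, the ratio $\rho^t/\rho^-$ lies in $[e^{-\beta},e^\beta]$, and $\frac d{dt}\mathbb E_{\rho^t}X=\beta\operatorname{Var}_{\rho^t}X$.

By symmetry among the synthetic samples,
$$\mathbb E\,\mathbb E_{\rho^1}X=\mathbb E\,\mathbb E_{h\sim\rho}\big[F(P_g,h)-F(G,h)\big]\le\mathcal E_g.$$
Exchanging $u$ and $u'$ shows that $\mathbb E\,\mathbb E_{\rho^0}X=-\mathbb E\,\mathbb E_{\rho^1}X$. Therefore
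$$2\mathcal E_g\ge\beta\int_0^1\mathbb E\operatorname{Var}_{\rho^t}X\,dt\ge\beta e^{-\beta}\,\mathbb E\operatorname{Var}_{\rho^-}X=\beta e^{-\beta}\,\mathbb E\mathcal V(\rho^-)\ge\beta e^{-2\beta}\,\mathbb E\mathcal V(\rho).$$
The equality uses (5) and the independence of $\rho^-$ from $(u,u')$. ∎
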